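# When Do Discounted Optima Converge? Values and Plans in Convex Economic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic programs with bounded returns, exogenous ergodic Markov shocks, and finitely many stocks that range over a polytope. If the problem is convex then, from almost every shock and every stock, normalized discounted values converge to the long-run average value, and stationary policies attain this value to any accuracy. No bound on relative values and no communication, mixing or equicontinuity condition is needed. Polytopes are the only compact convex sets of stocks for which this is true.

If the stocks are also renewable, a stochastic form of Gale's productivity condition, then from almost every shock and every interior stock the total value, net of a benchmark, converges to a Cesàro form of the strong long-run average value. If returns are moreover continuous, and strictly concave in next period's stocks, the optimal plans themselves converge. Their limit is the same for all convex summable discount functions, and it is the catching-up optimum whenever one exists. The golden rule need not be unique.

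## 1. Introduction

Dutta [10] asked what discounted optima converge to, and argued that the known counter-examples owe their force to a lack of economic structure. His positive results rest on three hypotheses. Value boundedness, a bound on differences of discounted values, gives convergence to the long-run average. Value finiteness, which also restricts the asymptotic behavior of all good policies, gives convergence to his strong long-run average. Convergence of the optimal policies is assumed, except in one-dimensional monotone models.

These hypotheses leave much out. Value boundedness makes the long-run average independent of the initial state, which it need not be when there is land, a resource stock or an irreversible investment. Value finiteness can fail when there are several golden rules, or when good paths cycle. With two capital goods there is no monotonicity from which to extract a limit of policies.

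This paper asks how much follows from economic structure alone, and whether the limit of optimal behavior exists at all. We work in the reduced-form model of capital theory, with bounded returns, exogenous ergodic Markov shocks and a polytope of stocks. A box is the leading case. All statements hold for almost every initial shock.

*Convergence to the Long-Run Average.* Theorems 1 and 2 say:

> *In every convex problem, normalized discounted values converge to the long-run average value, and stationary policies come arbitrarily close to it. The same holds without convexity in resource-rich problems with nonincreasing returns to scale. On any compact convex set of stocks other than a polytope, some convex problem has no limit value.*

*Convergence of Total Values.* Call the stocks renewable if some policy, not necessarily a good one, drives them away from the boundary at a geometric rate. Theorem 3 says:

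> *In a renewable convex problem, from any interior stock, the total value net of a benchmark converges to the Cesàro strong long-run average value. For each ε > 0, one plan is within ε of the total optimum for all sufficiently patient planners. Uniform value boundedness can replace renewability, and value finiteness is not needed.*

*Convergence of Plans.* Theorem 4 says:

> *If, in addition, returns are continuous and strictly concave in next period's stocks, then optimal plans converge as discounting vanishes. Their limit is also the limit of every maximizing sequence for the undiscounted criterion. It is the catching-up optimum if there is one.*

The literature has followed three lines. Schäl [20] and Feinberg, Kasyanov and Zadoianchuk [12] weaken value boundedness but keep a bound on relative values, and Nishimura and Stachurski [17] verify Dutta's bound by coupling. The long-run value is then constant.

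Renault [18] and Venel and Ziliotto [23] allow state-dependent limits, under precompactness or equicontinuity of the average values. The papers [4] and [7] characterize such limits when they exist and are regular. Equicontinuity already fails in the one-sector growth model, where the limit jumps at zero capital. We borrow from [23] the use of invariant occupation measures and the ergodic theorem, but need semicontinuity in one direction only.

Convergence of total values goes back, for finite problems, to Blackwell [3], and the Cesàro criterion to Veinott [22]. For deterministic control on a compact manifold with a coercive Hamiltonian, convergence is the theorem of Davini, Fathi, Iturriaga and Zavidovique [9]. We borrow their idea of testing the limit against all optimal invariant measures. Their compactness is unavailable here, since relative values can be unbounded near the boundary and the shocks need not mix. The undiscounted growth model itself is treated, with a unique golden rule, in [13], [5], [8] and [1].

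Section 2 describes the model and Section 3 gives the two basic lemmas. Sections 4–6 state the theorems. Section 7 verifies renewability in growth models, Section 8 gives counter-examples, and Section 9 concludes. Proofs are collected in Section 10.

## 2. The Stochastic Dynamic Programming Problem

### 2.1. Some Definitions

The shock $z_t$ is a Markov chain on a standard Borel space $Z$, with transition probability $Q$ and an ergodic invariant probability $P$. Every stationary ergodic process has this form if $z_t$ records its past. "Almost every $z$" refers to $P$. We write $Q\phi(z,y)=\int\phi(z',y)\,Q(z,dz')$.

Stocks lie in a compact convex set $X\subset\mathbb R^m$ with nonempty interior. Except in Theorem 2 and Example 1, $X$ is a polytope. In state $(z,x)$ the planner chooses next period's stock $y$ from a nonempty set $\Gamma(z,x)\subset X$ and receives $u(z,x,y)\in[0,1]$. The graph $G$ of $\Gamma$ is Borel, and its sections $G_z\subset X\times X$ are compact. The function $u$ is Borel, and upper semicontinuous (usc) in $(x,y)$.

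A *plan* $\pi$ from $(z,x)$ has $z_0=z$, $x_0=x$, and specifies $x_{t+1}\in\Gamma(z_t,x_t)$ as a Borel function of $z_0,\dots,z_t$. Put $u_t=u(z_t,x_t,x_{t+1})$. A *stationary policy* is a Borel selection of $\Gamma$.

The problem is *convex* if each $G_z$ is convex and $u(z,\cdot,\cdot)$ is concave.

For $\lambda\in(0,1)$, write $x'\succeq_\lambda x$ if $x'\in\lambda x+(1-\lambda)X$. The problem is *divisible* if, whenever $x'\succeq_\lambda x$ and $y\in\Gamma(z,x)$, there is $y'\in\Gamma(z,x')$ with
$$y'\succeq_\lambda y,\qquad u(z,x',y')\ge\lambda u(z,x,y).$$
In words, a planner who holds a fraction of someone's stocks can imitate that fraction of his plan. Two classes of problems are divisible.

- Convex problems. If $x'=\lambda x+(1-\lambda)w$, take $y'=\lambda y+(1-\lambda)w'$ with any $w'\in\Gamma(z,w)$.
- Resource-rich problems with nonincreasing returns to scale. Here $0\in X\subset\mathbb R^m_+$, both $\Gamma$ and $u$ are nondecreasing in $x$, and $y\in\Gamma(z,x)$ implies $\lambda y\in\Gamma(z,\lambda x)$ and $u(z,\lambda x,\lambda y)\ge\lambda u(z,x,y)$. Take $y'=\lambda y$.

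### 2.2. Decision Criteria

Let $V(z,x,\delta)=\sup_\pi E\sum_t\delta^tu_t$ and $V_N(z,x)=\sup_\pi E\sum_{t<N}u_t$. The lower and upper *long-run average values* are the suprema over plans of the liminf and the limsup of $N^{-1}E\sum_{t<N}u_t$. A plan is *catching-up optimal* if $\liminf_N E\sum_{t<N}(u_t-u'_t)\ge0$ against every other plan from the same state.

A *discount function* is a nonincreasing, convex, summable sequence $\beta=(\beta_t)$ with $\beta_0=1$. Examples are $\delta^t$, the hyperbolic $(1+\kappa t)^{-p}$ with $p>1$, and the linear $(1-t/n)^+$. Its value is $V(z,x,\beta)=\sup_\pi E\sum_t\beta_tu_t$. Discounting vanishes when $\beta_1\to1$.

A *stationary distribution* is a probability $\mu$ on $G$ with $z$-marginal $P$ such that $\int Q\phi(z,y)\,d\mu=\int\phi(z,x)\,d\mu$ for all bounded Borel $\phi$. Let $\alpha=\max_\mu\int u\,d\mu$. The maximizers are the *golden rules*.

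## 3. A One-Sided Substitute for Equicontinuity

Call $\phi:X\to[0,\infty)$ *divisible* if $x'\succeq_\lambda x$ implies $\phi(x')\ge\lambda\phi(x)$. For concave functions the next lemma is due to Gale, Klee and Rockafellar [14].

**Lemma 1.** *On a polytope, every divisible function is lower semicontinuous (lsc). So is every bounded concave function.*

The second lemma is a controlled version of the semi-uniform ergodic theorem [21]. Write $F_t=F(z_t,x_t,x_{t+1})$.

**Lemma 2.** *Stationary distributions and golden rules exist. Let $F$ be a bounded Borel function on $G$ that is usc in $(x,y)$. For almost every $z$:*

*(a) $\limsup_N\sup_{x,\pi}N^{-1}E\sum_{t<N}F_t\le\max_\mu\int F\,d\mu$.*

*(b) Suppose $\int F\,d\mu\le a$ for every golden rule. If $\pi^N$ are plans from the shock $z$ with $N^{-1}E^{\pi^N}\sum_{t<N}u_t\to\alpha$, then $\limsup_NN^{-1}E^{\pi^N}\sum_{t<N}F_t\le a$.*

The two semicontinuities fit together. We construct what the planner can guarantee without discounting. That function is lsc by Lemma 1, so the excess of returns over it is usc. Lemma 2 then shows that no patient planner does better.

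## 4. Convergence to the Long-Run Average

**Theorem 1.** *Suppose the problem is divisible; in particular, it may be any convex problem. There is a Borel function $v$ such that, for almost every $z$ and all $x$:*

*(i) $\lim_{\delta\uparrow1}(1-\delta)V(z,x,\delta)=\lim_NV_N(z,x)/N=v(z,x)$, and the upper and lower long-run average values both equal $v(z,x)$.*

*(ii) There is a sequence of stationary policies, the same for all initial states, whose lower long-run average returns converge to $v(z,x)$.*

*Both statements hold at every $z$ with $Q(z,\cdot)\ll P$. In particular they hold everywhere if the shocks are absent, i.i.d., or an irreducible finite chain.*

The limit has a simple description. Let $g(z,x)$ be the supremum of the rates of return that can be sustained from $(z,x)$ with a finite initial reserve of utility. Then $v$ is the supremum of the expected values of $g$ that can be reached in finite time. It may depend on the stocks and be discontinuous, and it need not be attained (Example 2).

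**Theorem 2.** *If $X$ is not a polytope, there is a deterministic convex problem on $X$ and an initial stock at which $(1-\delta)V$ has liminf $0$ and limsup $1$.*

So the theorem holds for all convex problems on $X$ exactly when $X$ is a polytope. The failure is not confined to initial stocks on the boundary (Example 1).

## 5. Convergence to the Strong Long-Run Average

From now on the problem is convex. Let $d(x)$ be the smaller of $1$ and the distance from $x$ to the boundary of $X$. We use either of two assumptions.

**(A1) Renewability.** There are a stationary policy $f$ and constants $\gamma\in(0,1]$, $\zeta\in(0,1)$, $C_0$ such that, under $f$, for all $z$, all interior $x$ and all $t$,
$$E\,d(x_t)^{-\gamma}\le C_0\big(1+\zeta^td(x)^{-\gamma}\big).$$

**(A2) Uniform value boundedness.** $|V(z,x,\delta)-V(z,x',\delta)|$ is bounded over all $z,x,x',\delta$.

Let $X_+$ be the interior of $X$ under (A1), and $X$ under (A2). Assumption (A1) concerns the technology only. It does not prevent optimal plans from exhausting a stock. In a deterministic convex problem, (A2) is Dutta's value boundedness, because a concave function on a polytope is minimized at a vertex.

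Without mixing, shocks alone can cause unbounded fluctuations in total returns, so we measure returns from a benchmark that depends on the shock. For bounded Borel $b$ on $Z$, put
$$S_N(\pi)=E\sum_{t<N}\big(u_t-b(z_t)\big),\qquad A_n(\pi)=\frac1n\sum_{N=1}^nS_N(\pi).$$
Call $b$ a *benchmark* if $\int b\,dP=\alpha$ and $S_N(\pi)$ is bounded above over all states, plans and horizons. The *Cesàro strong long-run average* and its value are
$$\Phi(\pi)=\liminf_nA_n(\pi),\qquad R(z,x)=\sup_\pi\Phi(\pi).$$
Dutta's criterion uses $\liminf S_N$ with $b=\alpha$. Example 5 shows that the averaging is necessary. Finally, let
$$W(z,x,\beta)=V(z,x,\beta)-\sum_t\beta_tQ^tb(z).$$

**Theorem 3.** *Suppose the problem is convex and satisfies (A1) or (A2). Then a benchmark exists. If the shocks are absent, i.i.d., or an irreducible finite chain, the constant $\alpha$ is one. For any benchmark, almost every $z$, and all $x\in X_+$:*

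*(i) $R(z,x)$ is finite, and $W(z,x,\beta)\to R(z,x)$ as $\beta_1\to1$. In particular, $V(z,x,\delta)-V(z,x',\delta)$ converges for all $x,x'\in X_+$.*

*(ii) For each $\varepsilon>0$ there is a plan with $E\sum_t\beta_tu_t\ge V(z,x,\beta)-\varepsilon$ for all discount functions with $\beta_1$ close enough to $1$.*

The loss in (ii) is a total, not a loss per period.

## 6. Convergence of Optimal Plans

**(A3) Strict concavity.** For each $z$, the function $u(z,\cdot,\cdot)$ is continuous on $G_z$ and strictly concave in $y$.

Strictness is required in $y$ alone, so there may be a continuum of golden rules. We say that plans *converge* if their stocks converge in probability at every date. Fix an interior point $x^\circ$ and define
$$\bar R(z,x)=\lim_{\theta\downarrow0}R\big(z,(1-\theta)x+\theta x^\circ\big).$$
This is the usc closure of the concave function $R(z,\cdot)$, and it equals $R$ on the interior [19, Theorem 7.5].

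**Theorem 4.** *Suppose the problem is convex and satisfies (A3) and either (A1) or (A2). For almost every $z$ and all $x\in X_+$ there is a plan $\pi^*$ from $(z,x)$ with the following properties.*

*(i) The $\beta$-optimal plans converge to $\pi^*$ as $\beta_1\to1$. In particular, the discounted optimal policy converges at $(z,x)$ as $\delta\uparrow1$.*

*(ii) Every sequence of plans with $\Phi(\pi^k)\to R(z,x)$ converges to $\pi^*$. If a catching-up optimal plan exists, it is $\pi^*$ almost surely.*

*(iii) $S_N(\pi^*)$ is bounded in $N$. Hence $\pi^*$ is long-run average optimal.*

*(iv) Under (A1), $\pi^*$ is generated by the stationary policy that maximizes $u(z,x,y)+Q\bar R(z,y)$ over $y\in\Gamma(z,x)$. If also the golden rule is unique, then $\Phi(\pi^*)=R(z,x)$.*

Part (ii) answers Dutta's question for these models. Discounted optima converge to the common limit of the nearly optimal undiscounted plans. That limit exists even when no undiscounted optimum does (Example 4).

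## 7. Applications and Discussion

Consider a convex problem on $X=[0,1]^m$ with free disposal: $y\in\Gamma(z,x)$, $x'\ge x$ and $0\le y'\le y$ imply $y'\in\Gamma(z,x')$.

**Proposition 1.** *Suppose there are a strictly positive $a\in X$ and a Borel function $\rho>0$ with $\rho(z)a\in\Gamma(z,a)$ for all $z$. Then (A1) holds in either of two cases:*

*(a) $\inf\rho>1$, for any shock process;*

*(b) the shocks are i.i.d., $\inf\rho>0$, and $\int\log\rho\,dP>0$.*

Case (a) is Gale's productivity assumption [13], imposed for each shock. In case (b) every positive stock may shrink under bad shocks. Theorem 3 therefore covers the productive multisector growth model with bounded concave utility, and Theorem 4 does so under (A3).

Theorem 1 needs no productivity at all. It applies to economies that combine reproducible capital, exhaustible resources and irreversible investment.

## 8. Examples

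All examples are deterministic. Returns are bounded and can be rescaled to $[0,1]$. Let $I$ be the union of the integer intervals $[(2j)!,(2j+1)!)$, $j\ge1$. The discounted averages of its indicator have liminf $0$ and limsup $1$.

**Example 1 (a curved boundary).** Let $X=\{(a,k):a^2\le k\le1\}$, with the single feasible move $(a,k)\mapsto(a/4,k/16)$. For integer $n$, put $\ell_n=16^nk-2\cdot4^na+1$, so that $\ell_n\ge(4^na-1)^2$ on $X$. Let $u=\min\{1,\inf_{n\in I}\ell_n\}$. The problem is convex.

The value of $\ell_n$ at date $t$ is the initial value of $\ell_{n-t}$. If initially $a>7/8$, then $\ell_0<1/4$ and $\ell_n\ge9/16$ for $n\ne0$. So $u_t<1/4$ for $t\in I$ and $u_t\ge9/16$ otherwise. Normalized values fail to converge on an open set of stocks.

**Example 2 (no exact optimum).** Let $a,k\ge0$, $a+k\le1$, and $u=k$. The constraints are $0\le a'\le a$ and $0\le k'\le k+(a-a')-(a-a')^2$. Converting $a$ into $k$ in $n$ equal steps loses $a^2/n$, so $v=a+k$. No plan attains this value when $a>0$.

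**Example 3 (plans need not converge without (A1) or (A2)).** Let $(k,e,w)\in[-1,1]\times[0,1]^2$, with constraints $|k'-k|\le e$, $e'=0$ and $w'=w/2$. Put $n_j=2^{j^3}$ and
$$u=\sum_{j\ge1}4^{-j}\min\{2^{n_j}w,\ 1+(-1)^jk\}-(k'-k)^2.$$
The problem is convex, satisfies (A3), and has $v\equiv0$.

From $(0,1,1)$ the planner chooses $k$ once and for all. Apart from a term independent of $k$ and a uniformly bounded error, his payoff is $k\,a(\delta)$, where
$$a(\delta)=\sum_j(-1/4)^j\sum_{t=1}^{n_j-1}\delta^t.$$
Along $\delta_j=1-1/n_j$, the ratio $(-4)^ja(\delta_j)/n_j$ tends to $1-\exp(-1)-1/5>0$. So the optimal $k$ approaches $1$ along even $j$ and $-1$ along odd $j$.

**Example 4 (the limit need not be an optimum).** Let $\Gamma\equiv X=[0,1]$ and $u=(x-y)-(x-y)^2$. Both (A1) and (A3) hold, $\alpha=0$, and
$$S_N=x-x_N-\sum_{t<N}(x_t-x_{t+1})^2.$$
Slow depletion gives $R(x)=x$. The plan $\pi^*$ never depletes, so for $x>0$ there is no catching-up optimum.

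**Example 5 (averaging is necessary).** Let $\Gamma\equiv X=[-1,1]$ and $u=x-y-2|x+y|$. Then (A1) holds, $\alpha=0$, and
$$S_N=x-x_N-2\sum_{t<N}|x_t+x_{t+1}|.$$
If the full series has a finite sum $\sigma$, then $x_N$ tends to $0$ in the Cesàro sense, while $\limsup x_N\ge|x|-\sigma$. The plan $x_{t+1}=-x_t$ has $\sigma=0$. Hence $\lim V(x,\delta)=R(x)=x$, whereas Dutta's lower strong long-run average value is $x-|x|$.

## 9. Conclusions

On a polytope, convexity alone makes the discounted and long-run average problems agree in the limit. With renewability, total values converge as well. With strict concavity, so do optimal plans, and their limit is identified by an undiscounted criterion. The examples show that some restriction is needed at each step. We have not treated unbounded returns, or shocks whose law depends on the planner's actions.

## 10. Proofs

We use four standard facts.

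**(F1)** Let $F:G\to[-\infty,\infty)$ be Borel, and usc in $(x,y)$. Then $\max_{y\in\Gamma(z,x)}F$ is Borel, is usc in $x$, and is attained by a Borel selection [6]. Also, there are Borel selections $y_j(z,x)$ that are dense in each $\Gamma(z,x)$ [15, Theorems 12.13 and 28.8].

**(F2)** Every sequence of probabilities on $Z\times X\times X$ with first marginal $P$ has a subsequence $\mu_n$ and a limit $\mu$, with the same marginal, such that $\limsup\int F\,d\mu_n\le\int F\,d\mu$ for all bounded Borel $F$ that are usc in $(x,y)$. This is compactness of Young measures [2].

**(F3)** If a transition probability $K$ preserves a probability $\mu$ and $\phi\in L^1(\mu)$, the averages of $K^t\phi$ converge a.e. and in $L^1$. The limit is almost surely constant along the stationary chain, and it equals $\int\phi\,d\mu$ in the ergodic case. This is Hopf's ergodic theorem [16].

**(F4)** A function that is concave and usc on a compact convex set in one argument, and affine on a convex set in the other, satisfies $\max\inf=\inf\max$ [11].

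Every subset of $Z$ of full measure contains a Borel set of full measure that the chain never leaves. We shrink sets of full measure in this way without comment.

Disintegrating a stationary distribution $\mu$ gives a randomized stationary policy $\mu(dy\mid z,x)$. This defines a transition probability $K$ on $G$ that preserves $\mu$. On functions of $(z,x)$ it acts by $K\phi(z,x,y)=Q\phi(z,y)$.

### 10.1. The Basic Lemmas

*Proof of Lemma 1.* Write $X=\{x:\ell_i(x)\ge0\text{ for all }i\}$ with finitely many affine $\ell_i$. Then $x'\succeq_\lambda x$ if and only if $\ell_i(x')\ge\lambda\ell_i(x)$ for all $i$. This holds for every $x'\in X$ near $x$. So $\liminf_{x'\to x}\phi(x')\ge\lambda\phi(x)$ for each $\lambda<1$. A bounded concave function becomes divisible when a constant is added to make it nonnegative. ∎

*Proof of Lemma 2.* Let $M_N(z)=\sup_{x,\pi}E\sum_{t<N}F_t$. By (F1) and backward induction, $M_N$ is Borel and is attained by Borel choices. Draw $z_0$ from $P$, use these choices, and let $\mu_N$ be the average over $t<N$ of the laws of $(z_t,x_t,x_{t+1})$.

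Take a limit $\mu$ as in (F2). It is concentrated on $G$, since $1_G$ is usc in $(x,y)$. For bounded Borel $\phi$ continuous in $x$,
$$\int\big(Q\phi(z,y)-\phi(z,x)\big)\,d\mu_N=O(1/N),$$
so $\mu$ is stationary. The same argument shows that limits of stationary distributions are stationary. Extending $F$ off $G$ by the constant $\inf F$ keeps it usc. Hence the maxima in the lemma are attained, and
$$\inf_k\frac1k\int M_k\,dP\le\max_\mu\int F\,d\mu.$$

Grouping the terms of any plan into overlapping blocks of length $k$ gives
$$M_N(z)\le\frac1k\sum_{t<N}Q^tM_k(z)+k\sup|F|.$$
Now (a) follows from (F3).

For (b), let $\mu_k$ maximize $\int[F+k(u-\alpha)]\,d\mu$, with maximum $a_k$. Comparison with a golden rule shows that $\int u\,d\mu_k\to\alpha$. So any limit of the $\mu_k$ is a golden rule, and
$$\inf_ka_k\le\liminf_k\int F\,d\mu_k\le a.$$
Apply (a) to $F+k(u-\alpha)$ for each $k$. ∎

### 10.2. Long-Run Average Convergence

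For $c\in[0,1]$, set $\phi^0_c=0$ and
$$\phi_c^{n+1}(z,x)=\min\Big\{0,\ \max_{y\in\Gamma(z,x)}\big[u(z,x,y)-c+Q\phi^n_c(z,y)\big]\Big\}.$$
These functions are Borel and usc in $x$. They decrease in $n$ to a limit $\phi_c\in[-\infty,0]$, which is nonincreasing in $c$ and has $\phi_0=0$. Define the Borel function
$$g(z,x)=\sup\{c\in[0,1]:\phi_c(z,x)>-\infty\}.$$

**Lemma 3.** *(a) For each $c$ there is a stationary policy $h_c$ that, from any state with $\phi_c>-\infty$, keeps $\phi_c>-\infty$ almost surely and earns $E\sum_{t<N}u_t\ge Nc+\phi_c(z,x)$.*

*(b) In a divisible problem, $g(z,\cdot)$ is divisible.*

*(c) $\int g\,d\mu\ge\int u\,d\mu$ for every stationary distribution $\mu$.*

*Proof.* (a) For decreasing usc functions on a compact set, the limit of the maxima is the maximum of the limit. Hence $\phi_c\le\max_y[u-c+Q\phi_c]$. Let $h_c$ attain this maximum, iterate, and use $\phi_c\le0$.

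(b) By induction, $x'\succeq_\lambda x$ implies $\phi^n_{\lambda c}(z,x')\ge\lambda\phi^n_c(z,x)$. So $g(z,x')\ge\lambda g(z,x)$.

(c) We use Hopf's filling scheme. Let $\bar u$ be the limit of the averages of $K^tu$. Fix $c$, and on $G$ define $H^0=0$ and $H^{n+1}=(c-u+KH^n)^+$. By induction, $-\phi^n_c(z,x)\le H^n(z,x,y)$. The $H^n$ increase to a function $H$ with $H=(c-u+KH)^+$.

From a point of $\{H<\infty\}$ the chain stays in that set almost surely. By stationarity, the set and its complement are invariant up to $\mu$-null sets. So is $B=\{H=\infty,\ \bar u>c\}$, and on $B$ we have $KH^n\uparrow\infty$. Invariance and bounded convergence give
$$0\le\int_B(H^{n+1}-H^n)\,d\mu=\int_B\max\{c-u,\,-KH^n\}\,d\mu\ \longrightarrow\ \int_B(c-\bar u)\,d\mu.$$
Hence $\mu(B)=0$, and $\phi_c>-\infty$ a.e. on $\{\bar u>c\}$. Letting $c$ range over the rationals gives $g\ge\bar u$ a.e. ∎

*Proof of Theorem 1.* Put $v_0=g$ and $v_{n+1}(z,x)=\sup_{y\in\Gamma(z,x)}Qv_n(z,y)$. By induction each $v_n(z,\cdot)$ is divisible. Thus $Qv_n(z,\cdot)$ is lsc, the supremum can be taken over the selections $y_j$, and $v_{n+1}$ is Borel.

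Lemma 3(a) gives $v_1\ge v_0$, so the $v_n$ increase to a limit $v$. It is divisible, it satisfies $v\ge g$, and
$$v(z,x)\ge Qv(z,y)\quad\text{on }G.\tag{1}$$

*Upper bound.* The function $F=u-v(z,x)$ is usc by Lemma 1. By Lemma 3(c), $\int F\,d\mu\le0$ for every stationary $\mu$. With $M_N$ as in the proof of Lemma 2, inequality (1) gives $V_N\le Nv+M_N$, and Lemma 2(a) gives $\limsup M_N(z)/N\le0$ for almost every $z$. Since $M_N\le1+QM_{N-1}$, Fatou's lemma extends this to every $z$ with $Q(z,\cdot)\ll P$.

At such $z$ we have $\limsup V_N/N\le v$. This bounds the upper long-run average value. It also bounds the discounted values, because $V(\cdot,\delta)\le(1-\delta)\sum_{N\ge1}\delta^{N-1}V_N$.

*Lower bound.* Fix $\varepsilon>0$. Let $c(z,x)$ be the largest multiple $c$ of $\varepsilon$ in $[0,1]$ with $\phi_c(z,x)>-\infty$. Then $c(z,x)\ge g(z,x)-\varepsilon$. Put
$$U=\max\Big\{c,\ \max_{n\ge1}\big[v_n-(n+1)\varepsilon\big]\Big\}.$$
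Thus $0\le U\le1$, and $U\ge v_n-(n+1)\varepsilon$ for all $n\ge0$. Define a stationary policy as follows.

- Where $U=c$, *hold*: use $h_{c(z,x)}$. Then $c$ almost surely does not fall, so $QU\ge U$ at the chosen stock.
- Where $U>c$, *move*: take the least $n\ge1$ with $U=v_n-(n+1)\varepsilon$, and choose the first $y_j$ with $Qv_{n-1}(z,y_j)\ge v_n(z,x)-\varepsilon/2$. Then $QU\ge U+\varepsilon/2$ at the chosen stock.

Under this policy $U(z_t,x_t)$ is a submartingale, and the expected number of moves is at most $2/\varepsilon$. After the last move, $c$ is nondecreasing with finitely many possible values. So there is an almost surely finite date $\sigma$ from which the policy always holds, at one and the same level.

Fix a date $n$. Consider the plan that follows the policy until $n$ and then uses $h_{c(z_n,x_n)}$ forever. By Lemma 3(a) and Fatou's lemma, its lower long-run average is at least
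$$Ec(z_n,x_n)\ge U(z,x)-\Pr(\sigma>n).$$
This plan coincides with the policy on $\{\sigma\le n\}$. So the policy's lower long-run average is at least $U(z,x)-2\Pr(\sigma>n)$. Letting $n\to\infty$, it is at least $U(z,x)$.

As $\varepsilon\to0$, we have $\liminf U\ge v$. A plan's lower long-run average is a lower bound for $\liminf V_N/N$ and for $\liminf(1-\delta)V$. Together with the upper bound, this proves (i) and (ii). ∎

*Proof of Theorem 2.* The set $X$ has infinitely many extreme points. Choose distinct ones $e_n$ that converge to a point $e$ different from all of them. By Tietze's theorem and projection onto $X$, there is a continuous $T:X\to X$ with $Te_n=e_{n+1}$.

Consider the compact set that consists of the points $(x,Tx,0)$ for $x\in X$, and the points $(x,Tx,1)$ for $x\in\{e\}\cup\{e_n:n\in I\}$, with $I$ as in Section 8. Let $G$ be the projection of its convex hull on the first two components. Let $u(x,y)$ be the largest third component of a point of the hull above $(x,y)$. This defines a convex problem.

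Since $e_n$ is extreme, $\Gamma(e_n)=\{e_{n+1}\}$ and the return there is $1_I(n)$. Start at $e_0$. ∎

### 10.3. Convergence of Total Values

Under (A1), let $L=d^{-\gamma}$. Under (A2), let $L\equiv1$, let $f$ be any stationary policy, and take $C_0=1$, $\zeta=1/2$. In both cases $L\ge1$, and under $f$, from $x\in X_+$,
$$EL(x_t)\le C_0\big(1+\zeta^tL(x)\big).\tag{2}$$
Because $d$ is concave, we also have
$$L\big((1-\theta)x+\theta w\big)\le L(w)/\theta\qquad(x\in X,\ w\in X_+,\ 0<\theta\le1).\tag{3}$$

Fix $n_0$ with $C_0\zeta^{n_0}\le1/4$. The letter $C$ denotes constants that depend only on the problem and the benchmark. Let $V^*(z,\delta)=\max_xV(z,x,\delta)$ and $\Delta=V^*-V$.

**Lemma 4.** *$\Delta(z,x,\delta)\le C(1+\log L(x))$ for $x\in X_+$.*

*Proof.* Under (A2) this is the assumption. Under (A1), fix $\delta$. We have $V^*\le1+\delta QV^*$ and $V(z,x)\ge\delta QV(z,f(z,x))$. Hence $\Delta(z,x)\le1+Q\Delta(z,f(z,x))$.

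Follow $f$ until the first multiple $\tau$ of $n_0$ at which $L(x_\tau)\le4C_0$. By (2), each earlier block of $n_0$ periods at least halves the conditional expectation of $L$. So $\Pr(\tau>kn_0)\le2^{-k}L(x)$, and $E\tau\le C(1+\log L(x))$. Let $\bar\Delta$ be the supremum of $\Delta(z,x)$ over all $z$ and all $x$ with $L(x)\le4C_0$. It is finite for fixed $\delta$. Optional stopping gives
$$\Delta(z,x)\le C(1+\log L(x))+\bar\Delta.\tag{4}$$

It remains to bound $\bar\Delta$ independently of $\delta$. Suppose $L(x)\le4C_0$, so that $d(x)\ge\eta:=(4C_0)^{-1/\gamma}$. Let $x^*$ maximize $V(z,\cdot)$. Put $\theta=\eta/(2\operatorname{diam}X)$ and $x'=x+\theta(x-x^*)$. Then $x'\in X$, $d(x')\ge\eta/2$, and $x=(x'+\theta x^*)/(1+\theta)$. Concavity of $V$ and (4) give
$$\Delta(z,x)\le\frac{\Delta(z,x')}{1+\theta}\le\frac{C+\bar\Delta}{1+\theta}.$$
Hence $\bar\Delta\le C/\theta$. ∎

The next lemma shows that any plan can acquire a safe reserve by a given date, at a cost that does not depend on the date.

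**Lemma 5.** *Let $\pi$ be a plan from $(z,x)$, and let $w_0\in X_+$, $N\ge1$, $\varepsilon\in(0,1]$. There are a plan $\pi'$, starting from a stock on the segment $[x,w_0]$, and a random $w\in X_+$ such that*
$$x'_N=(1-\varepsilon)x_N+\varepsilon w,\qquad\sum_{t<N}u'_t\ge\sum_{t<N}u_t-C\varepsilon,\qquad EL(w)\le C\big(1+2^{-N/n_0}L(w_0)\big).$$

*Proof.* Counting back from $N$, cut the dates $0,\dots,N-1$ into blocks $j=0,\dots,J$ of length $n_0$. The earliest block, $J$, may be shorter.

During block $j$, the plan $\pi'$ gives weight $1-2^{-j}\varepsilon$ to $\pi$, and weight $2^{-j}\varepsilon$ to a reserve $w_t$ that follows $f$. The reserve starts at $w_0$. At the start of each later block its weight doubles, and we replace $w_t$ by $(w_t+x_t)/2$. This leaves the total stock unchanged, since
$$(1-\theta)x_t+\theta w_t=(1-2\theta)x_t+2\theta\,\frac{w_t+x_t}{2}.$$
By convexity $\pi'$ is feasible, and $u'_t\ge u_t-2^{-j}\varepsilon$ in block $j$. The total loss is at most $2n_0\varepsilon$.

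Let $a_j$ be the expectation of $L$ at the reserve at the end of block $j$. By (2) and (3), $a_J\le2C_0L(w_0)$ and $a_j\le C_0+a_{j+1}/2$. Take $w=w_N$. ∎

**Lemma 6.** *A benchmark exists.*

*Proof.* Put $b_\delta=V^*-\delta QV^*$, so that $b_\delta\le1$. With $y^\circ=f(z,x^\circ)$, Lemma 4 and (2) give $V^*(z)\ge\delta QV(z,y^\circ)\ge\delta QV^*(z)-C$. So the $b_\delta$ are uniformly bounded.

Next, $\int b_\delta\,dP=(1-\delta)\int V^*dP$. Integrating $V\ge u+\delta QV$ against a golden rule shows that this is at least $\alpha$. By Lemma 2(a) with $F=u$, it tends to $\alpha$.

For any plan with $x_N\in X_+$,
$$E\sum_{t<N}\delta^tu_t+\delta^NEV(z_N,x_N)\le V^*(z)=E\sum_{t<N}\delta^tb_\delta(z_t)+\delta^NEV^*(z_N).$$
By Lemma 4,
$$E\sum_{t<N}\delta^t\big(u_t-b_\delta(z_t)\big)\le C\,EL(x_N).$$

Take $\delta_k\uparrow1$. By weak compactness in $L^2(P)$ and Mazur's lemma, there are convex combinations $\bar b_k$ of $\{b_{\delta_j}:j\ge k\}$ that converge almost everywhere. Define $b=\limsup_k\bar b_k$ at every $z$. Then $\int b\,dP=\alpha$. Fatou's lemma turns the last inequality into $S_N(\pi)\le C\,EL(x_N)$.

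Apply this to the plan $\pi'$ of Lemma 5, with $\varepsilon=1$ and $w_0=x^\circ$. It follows that $S_N(\pi)\le C$ for every plan. ∎

If the shocks are absent, i.i.d., or an irreducible finite chain, then $\sum_{t<N}(Q^tb-\alpha)$ is uniformly bounded. So the constant $\alpha$ is also a benchmark.

Now fix any benchmark $b$, and $C_b\ge0$ with $S_N\le C_b$. Every discount function is a mixture of linear ones. With $p_n=n(\beta_{n-1}-2\beta_n+\beta_{n+1})\ge0$,
$$E\sum_t\beta_t\big(u_t-b(z_t)\big)=\sum_{n\ge1}p_nA_n(\pi),\qquad\sum_np_n=1,\qquad\sum_n\frac{p_n}{n}=1-\beta_1.\tag{5}$$
As $\beta_1\to1$, the weights $p_n$ move off to infinity. Hence $W\le C_b$ and
$$R\le\liminf_{\beta_1\to1}W\le\limsup_{\beta_1\to1}W\le\limsup_n\max_\pi A_n(\pi).\tag{6}$$

The plans from a given state form a convex set that is bounded and closed in a product of $L^2$ spaces. It is therefore weakly compact. Each $Eu_t$ is concave and norm-usc, hence weakly usc. In particular, $\beta$-optimal plans exist.

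**Lemma 7.** *$R$ is Borel and concave in $x$, and $r(z)=\sup_xR(z,x)$ is Borel. Moreover:*

*(a) $R(z,x)\ge r(z)-C(1+\log L(x))$ for $x\in X_+$.*

*(b) $R(z,x)\ge u(z,x,y)-b(z)+QR(z,y)$ on $G$.*

*(c) $\int R\,d\mu\ge0$ for every golden rule $\mu$.*

*Proof.* Let $\mathcal B_k$ be the set of finite mixtures of the linear discount functions with $n\ge k$. By (F4),
$$R_k:=\max_\pi\inf_{n\ge k}A_n(\pi)=\inf_{\beta\in\mathcal B_k}W(\cdot,\beta).$$
Rational mixtures suffice, so $R_k$ is Borel and concave in $x$. Also $R_k\uparrow R$, so the same is true of $R$.

(a) Since $W\le C_b$, a $\delta$-optimal plan satisfies, for every $N$,
$$W(z,x,\delta)\le E\sum_{t<N}\delta^t\big(u_t-b(z_t)\big)+C_b.\tag{7}$$
Use these plans for a fixed $\beta\in\mathcal B_1$ and let $\delta\uparrow1$. This gives
$$R_1(z,x)\ge\limsup_\delta W(z,x,\delta)-C_b.$$
Lemma 4 and (6) now yield (a). By (6) we also get $R-C_b\le R_k\le R$. By (a) and concavity, $r$ is the supremum of $R$ over a countable dense set of interior stocks, so it is Borel.

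(b) If $\beta\in\mathcal B_{k+1}$, then $\beta_{t+1}=\beta_1\beta'_t$ for some $\beta'\in\mathcal B_k$, and $\beta_1\ge k/(k+1)$. Therefore
$$W(z,x,\beta)\ge u-b+\beta_1QW(z,y,\beta')\ge u-b+QR_k(z,y)-\frac{C_b}{k+1}.$$
Take the infimum over $\beta$ and let $k\to\infty$. The limit passes under $Q$ because $R-C_b\le R_k\uparrow R$.

(c) Put $s_N=\sum_{t<N}K^t(u-b)$. This is the expected net return of a randomized plan. Averaging its stocks over the randomization gives an ordinary plan that does at least as well at each date. Hence $s_N\le C_b$ and
$$R\ge\liminf_n\frac1n\sum_{N=1}^ns_N.$$

Let $\xi=\limsup_Ns_N$. Since $\int s_N\,d\mu=0$ and $s_{N+1}=u-b+Ks_N$, Fatou's lemma gives $\int\xi\,d\mu\ge0$ and $\xi\le u-b+K\xi$. So $\xi$ is integrable. Both sides of the last inequality have the same integral, so it is an equality a.e. Thus $s_N=\xi-K^N\xi$ a.e. By (F3), the averages of $s_N$ converge a.e. to a function with integral zero. ∎

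*Proof of Theorem 3.* By Lemma 7(c), $r$ is $P$-integrable. Let $\bar r=\int r\,dP$. We restrict attention to a set of full measure on which $r$ and all $Q^N|r|$ are finite, and on which the averages of $Q^Nr$ and $Q^Nb$ converge to $\bar r$ and $\alpha$. There $R$ is finite on $X_+$, by Lemma 7(a).

Let $\hat R=\bar R$ under (A1) and $\hat R=R$ under (A2). Since $\hat R\ge R$,
$$\omega:=\inf\Big\{\int\hat R\,d\mu:\ \mu\text{ a golden rule}\Big\}\ge0.$$

The function $R$ may be unbounded below, so we replace it by a bounded one. For $\varepsilon=1/k$, define
$$\Psi_\varepsilon(z,x)=\inf_{w\in X_+}\Big[R\big(z,(1-\varepsilon)x+\varepsilon w\big)-r(z)+\varepsilon L(w)\Big],$$
and set it to $0$ on the discarded null set. It has three properties.

- It is Borel. Under (A1) the bracket is continuous in $w$. Under (A2) it is concave in $w$, so the vertices suffice.
- It is bounded and concave in $x$, hence lsc. It is at most $\varepsilon L(x^\circ)$. By Lemma 7(a) and (3), the bracket is at least $\varepsilon L(w)-C(1+\log(L(w)/\varepsilon))$, which is bounded below.
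- It satisfies $\Psi_\varepsilon\ge\hat R-r-C\varepsilon$, with $C$ independent of $\varepsilon$. Indeed, $\hat R$ is concave, is at most $r$, and equals $R$ on $X_+$. So the bracket is at least
$$(1-\varepsilon)\big(\hat R(z,x)-r(z)\big)+\varepsilon\big[L(w)-C(1+\log L(w))\big].$$

Consequently, for every golden rule,
$$\int(-\Psi_\varepsilon)\,d\mu\le\bar r-\omega+C\varepsilon.\tag{8}$$

Let $x\in X_+$, and let $\pi$ be any plan from $(z,x)$. Apply Lemma 5 with $w_0=x$, so that $\pi'$ also starts at $x$. Iterating Lemma 7(b) along $\pi'$ gives
$$S_N(\pi)\le S_N(\pi')+C\varepsilon\le R(z,x)-ER(z_N,x'_N)+C\varepsilon.$$
By the definition of $\Psi_\varepsilon$ and the bound on $EL(w)$,
$$S_N(\pi)\le R(z,x)-Q^Nr(z)-E\Psi_\varepsilon(z_N,x_N)+C\varepsilon\big(1+2^{-N/n_0}L(x)\big).\tag{9}$$

Let $\pi^n$ maximize $A_n$. Since $R(z,x)$ is finite, $A_n(\pi^n)$ is bounded below. We claim that $S_n(\pi^n)/n\to0$.

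Let $B=1+\sup|b|$, and suppose $S_n(\pi^n)=-s<0$. The partial sums change by at most $B$ per period. So at least $s/(2B)$ of $S_1,\dots,S_n$ are at most $-s/2$, and
$$nA_n(\pi^n)\le nC_b-\frac{s^2}{4B}.$$
Thus $s=O(\sqrt n)$. Since $S_n\le C_b$, the claim follows.

The expected average return of $\pi^n$ over $n$ periods therefore tends to $\alpha$. Lemma 2(b) and (8) apply to $F=-\Psi_\varepsilon$, outside a null set that does not depend on $x$. Averaging (9) over $N=1,\dots,n$ yields
$$\limsup_nA_n(\pi^n)\le R(z,x)-\omega+C\varepsilon.$$
Let $\varepsilon\to0$ and compare with (6). This proves (i), and shows that
$$\omega=0.\tag{10}$$

For (ii), take any plan with $\Phi(\pi)>R(z,x)-\varepsilon$, and use (5) and (i). ∎

### 10.4. Convergence of Plans

*Proof of Theorem 4.* For two plans from $(z,x)$, let $D_t\ge0$ be the expected return of their midpoint at date $t$, less the average of their expected returns at that date.

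*Claim.* If $D_t\to0$ for every $t$ along two sequences of plans, then the difference of their stocks tends to zero in probability at every date.

We use induction on the date. Suppose this holds at $t$. Any subsequence has a further subsequence along which, almost surely, both the difference of the date-$t$ stocks and the concavity gap at date $t$ tend to zero. Fix such a shock path. Any joint cluster point of the two pairs $(x_t,x_{t+1})$ has the form $(\tilde x,y),(\tilde x,y')$. By continuity its concavity gap is zero, and by (A3), $y=y'$. This proves the claim.

(ii) If $\Phi(\pi)$ and $\Phi(\pi')$ are at least $R-\varepsilon$, their midpoint has $\Phi\ge R-\varepsilon+\sum_tD_t$. Hence $\sum_tD_t\le\varepsilon$. By the claim, all maximizing sequences are Cauchy in probability and have a common limit $\pi^*$. It is feasible because the sets $G_z$ are closed. A catching-up optimal plan maximizes $\Phi$, so it forms a constant maximizing sequence.

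(i) Let $\beta^j_1\to1$, and let $\pi^k$ be a maximizing sequence. By (5) and Theorem 3, we can choose $k_j\to\infty$ so slowly that the total loss of $\pi^{k_j}$ under $\beta^j$ tends to zero. The midpoint of $\pi^{k_j}$ and a $\beta^j$-optimal plan cannot beat the optimum. Hence $\sum_t\beta^j_tD_t\to0$. Since $\beta^j_t\ge1-t(1-\beta^j_1)\to1$, the claim applies.

(iii) Letting $\delta\uparrow1$ in (7) gives $R(z,x)-C_b\le S_N(\pi^*)\le C_b$. The same upper bound holds for all plans, so none has a higher long-run average.

(iv) Assume (A1). For $(z,x,y)\in G$, apply Lemma 7(b) at the point $(1-\theta)(x,y)+\theta(x^\circ,f(z,x^\circ))$, both of whose stocks are interior. Use concavity and let $\theta\downarrow0$. For almost every $z$ this gives
$$\bar R(z,x)\ge u(z,x,y)-b(z)+Q\bar R(z,y)\quad\text{for all }(x,y)\in G_z.\tag{11}$$

The concave functions $W(z,\cdot,\delta)$ converge locally uniformly on the interior [19, Theorem 10.8]. If $y_\delta\to y$, then
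$$(1-\theta)W(z,y_\delta,\delta)+\theta W(z,x^\circ,\delta)\le W\big(z,(1-\theta)y_\delta+\theta x^\circ,\delta\big).$$
Letting $\delta\uparrow1$ and then $\theta\downarrow0$ gives $\limsup W(z,y_\delta,\delta)\le\bar R(z,y)$.

Along the $\delta$-optimal plan,
$$W(z,x,\delta)=E\sum_{t<N}\delta^t\big(u_t-b(z_t)\big)+\delta^NEW(z_N,x_N,\delta).$$
Pass to a subsequence along which the stocks converge almost surely. Since $W\le C_b$, Fatou's lemma gives
$$R(z,x)\le S_N(\pi^*)+E\bar R(z_N,x^*_N).\tag{12}$$
Iterating (11) gives the reverse inequality. So (11) holds with equality, and with finite values, almost surely along $\pi^*$. Thus $x^*_{t+1}$ maximizes $u+Q\bar R$. The maximizer is unique by (A3), and it is a Borel function of the state by (F1).

Finally, suppose there is a single golden rule $\mu$. By (10), $\int\bar R\,d\mu=0$. By (iii), the average return of $\pi^*$ tends to $\alpha$. Apply Lemma 2(b) to $F=\max\{\bar R,-j\}$ and let $j\to\infty$. This gives
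$$\limsup_n\frac1n\sum_{N=1}^nE\bar R(z_N,x_N^*)\le0.$$
Averaging (12) then gives $\Phi(\pi^*)\ge R(z,x)$. ∎

### 10.5. Applications

*Proof of Proposition 1.* Put $\kappa(x)=\min\{1,\min_ix_i/a_i\}$ and
$$f(z,x)=\min\{\rho(z)\kappa(x),\,1/2\}\,a.$$
This policy is feasible by free disposal and convexity, since $(0,0)$ and $(a,\rho(z)a)$ both lie in $G_z$. Under $f$,
$$\kappa(x_{t+1})^{-\gamma}\le\rho(z_t)^{-\gamma}\kappa(x_t)^{-\gamma}+2^\gamma.$$

In both cases there are $\gamma\in(0,1]$ and $\zeta<1$ such that
$$E\prod_{s=j}^{t-1}\rho(z_s)^{-\gamma}\le C\zeta^{t-j}\quad\text{for all }z\text{ and }j\le t.$$
In case (b) this holds because $\log\rho$ is bounded with positive mean, so that $\int\rho^{-\gamma}dP<1$ for small $\gamma$.

Iteration gives $E\kappa(x_t)^{-\gamma}\le C(1+\zeta^t\kappa(x)^{-\gamma})$. Since $\kappa(x)\ge d(x)$, and $d(x_t)\ge\kappa(x_t)\min_ia_i$ for $t\ge1$, assumption (A1) follows. ∎
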